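# A Halpern type proximal point algorithm on a CAT(1) space of arbitrary diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Halpern type proximal point algorithm on a complete CAT(1) space without assuming admissibility. The convex function is assumed to have a minimiser, the step sizes are bounded away from zero, and the coefficients tend to zero with divergent sum. Suppose that the anchor is at distance $\rho<\pi/2$ from its nearest minimiser $p$. We prove that the iterates converge to $p$ if and only if one of them lies within $\pi/2$ of $p$. For bounded step sizes, they either converge to $p$ or stay asymptotically at distance at least $\pi-\rho$ from it. The bound on $\rho$ is sharp, and so are both radii for every $\rho\in\,]0,\pi/2[$. On Hilbert spheres, a restarted version with bounded step sizes converges to a minimiser from every point of the effective domain.

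2020 *Mathematics subject classification.* 52A41, 47J25, 53C23.
*Key words and phrases.* CAT(1) space, Halpern type iteration, resolvent, basin of attraction.

## 1 Introduction

The proximal point algorithm approximates a minimiser of a convex function by iterating resolvents. Even in a Hilbert space it may fail to converge strongly [2, 5], and a standard remedy is to pull each iterate towards a fixed anchor. On CAT(1) spaces, this method has been developed for *admissible* spaces, in which all distances are less than $\pi/2$.

In that setting, Kimura and Satô [12] proved a Halpern type theorem which requires either further bounds on distances or the condition $\sum\alpha_n^2=\infty$ on the coefficients. Kimura and Kohsaka [9] obtained the corresponding theorem for resolvents. Sudo changed the coefficient condition by using the 1-convex combination $\overset{1}{\oplus}$ of Kimura and Sasaki [10]:

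**Theorem 1.1** (Sudo [16, Theorem 3.2]). *Let $f$ be a proper lower semicontinuous convex function with a minimiser on an admissible complete* CAT(1) *space $X$. Suppose that $\inf_n\lambda_n>0$, $\varepsilon_n\in\,]0,1[$, $\varepsilon_n\to0$ and $\sum\varepsilon_n=\infty$. Given $u,x_1\in X$, put $y_n=R_{\lambda_nf}x_n$, $c_n=\cos d(u,y_n)$ and*
$$x_{n+1}=\alpha_nu\overset{1}{\oplus}(1-\alpha_n)y_n,\qquad \sqrt{\varepsilon_n+c_n^2/4}-c_n/2\le\alpha_n\le\sqrt{\varepsilon_n}.$$
*Then $\{x_n\}$ converges to the minimiser nearest to $u$.*

Admissibility excludes spheres, hemispheres, and even the set of nonnegative unit vectors of $L^2[0,1]$. In this paper we remove it and find the sharp distance conditions which replace it. Let $\rho$ be the distance from the anchor to the set of minimisers.

Theorem 3.3 treats $\rho<\pi/2$ on an arbitrary complete CAT(1) space, assuming $\inf_n\lambda_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The nearest minimiser attracts every iterative sequence which enters the closed ball of radius $\pi/2$ about it. If $\{\lambda_n\}$ is bounded, the asymptotic radius of attraction is $\pi-\rho$. The theorem contains Theorem 1.1. It also holds for the canonical convex combination, a case left open in [16].

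Section 4 shows that these constants are sharp. In particular, the iteration can diverge on a space of diameter exactly $\pi/2$, and, when $\pi/2<\rho<\pi$, on the three-dimensional sphere. Section 5 removes the assumption on $\rho$ by finitely many restarts, for bounded step sizes and a class of spaces containing all Hilbert spheres.

Conditions which confine an iteration to a small ball have been used before for nonexpansive mappings; see [6, 15]. The difficulty here is that, beyond distance $\pi/2$, balls need not be convex and a resolvent may move a point away from a minimiser. We compensate for this loss with the decrease of the function values.

## 2 Preliminaries

Throughout, $X$ is a complete CAT(1) space; see [3]. Points $x,y$ with $d(x,y)<\pi$ are joined by a unique geodesic segment $[x,y]$. The function $d_\pi=\min\{d,\pi\}$ is a metric, and we put
$$\langle x,y\rangle=\cos d_\pi(x,y).$$
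This is 1-Lipschitz in each variable, and on a Hilbert sphere it is the inner product. For $t\in\mathbb R$, we write $t_-=\max\{-t,0\}$.

For triangles of perimeter less than $2\pi$, the next lemma is the usual comparison inequality [11, Corollary 2.2]. Its extension to all triangles reflects Berestovskii's theorem that the cone over $X$ is CAT(0) [3, II.3.14].

**Lemma 2.1.** *Let $l=d(x,y)\in\,]0,\pi[$, and let $x_s\in[x,y]$ satisfy $d(x,x_s)=s$. Then, for every $z\in X$,*
$$\langle x_s,z\rangle\sin l\ge\langle x,z\rangle\sin(l-s)+\langle y,z\rangle\sin s.$$

*Proof.* If $d(x,z)+d(y,z)+l<2\pi$, all the distances involved are less than $\pi$, and the comparison inequality applies.

Otherwise put $A=\pi-d_\pi(x,z)$ and $B=\pi-d_\pi(y,z)$. Then $A+B\le l$. This follows from the perimeter bound if $A,B>0$, and from the triangle inequality for $d_\pi$ if one of them vanishes. Let $t$ be the point of $[A,l-B]$ nearest to $s$. The triangle inequality gives $d_\pi(x_s,z)\le\pi-|t-s|$. Hence
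$$\langle x_s,z\rangle\sin l\ge-\cos(t-s)\sin l=-\cos t\,\sin(l-s)-\cos(l-t)\sin s.$$
Finally, $-\cos t\ge-\cos A=\langle x,z\rangle$ and $-\cos(l-t)\ge-\cos B=\langle y,z\rangle$. □

In particular, if $d(x,y)<\pi$ and $m$ is the midpoint of $[x,y]$, then
$$2\langle m,z\rangle\cos\frac{d(x,y)}2\ge\langle x,z\rangle+\langle y,z\rangle.\tag{1}$$

We treat the two convex combinations together. Let $l=d(y,u)<\pi$ and $\alpha\in\,]0,1[$. We call $x\in[y,u]$ an *$\alpha$-step from $y$ towards $u$* if $\sigma=d(y,x)$ satisfies
$$\alpha\sin l\le\sin\sigma\quad\text{and}\quad\sigma\le2\pi\alpha.$$
The canonical combination $\alpha u\oplus(1-\alpha)y$ has $\sigma=\alpha l$, so it is an $\alpha$-step by concavity of the sine on $[0,\pi]$.

The 1-convex combination maximises $\alpha\langle\cdot,u\rangle+(1-\alpha)\langle\cdot,y\rangle$. By the triangle inequality it suffices to maximise over $[y,u]$, where the maximiser is given by
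$$Me^{i\sigma}=1-\alpha+\alpha e^{il},\qquad 0<M\le1.$$
We use this formula whenever $l<\pi$. It gives $\sin\sigma=\alpha\sin l/M\ge\alpha\sin l$. Moreover, $\sigma\le\arcsin(\alpha/(1-\alpha))\le\pi\alpha$ if $\alpha<1/2$, and $\sigma<\pi\le2\pi\alpha$ otherwise. Thus the 1-convex combination is also an $\alpha$-step.

The *weights* of an $\alpha$-step are $g=\sin(l-\sigma)/\sin l$ and $h=\sin\sigma/\sin l$, with $(g,h)=(1-\alpha,\alpha)$ if $l=0$. They satisfy
$$g\ge0,\qquad h\ge\alpha,\qquad g+h\ge1,\qquad g=\cos\sigma-h\cos l.$$
By Lemma 2.1, for every $z\in X$,
$$\langle x,z\rangle\ge g\langle y,z\rangle+h\langle u,z\rangle=\langle y,z\rangle\cos\sigma+h\bigl(\langle u,z\rangle-\langle y,z\rangle\cos l\bigr).\tag{2}$$

A function $f\colon X\to\,]-\infty,\infty]$ is *convex* if any two points of $\operatorname{dom}f=\{f<\infty\}$ are joined by a geodesic along which $f$ is convex. When all distances are less than $\pi$, this is the usual definition. Let $\Gamma(X)$ denote the set of proper lower semicontinuous convex functions whose set of minimisers $\operatorname{Min}f$ is nonempty. The next lemma uses the standard argument for metric projections; compare [4].

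**Lemma 2.2.** *Let $f\in\Gamma(X)$, $u\in X$ and $\rho=d(u,\operatorname{Min}f)$. If $f(z_k)\to\min f$, then*
$$\liminf_{k\to\infty}d(u,z_k)\ge\min\{\rho,\pi/2\}.$$
*If $\rho<\pi/2$, exactly one minimiser is at distance $\rho$ from $u$.*

*Proof.* Put $C_k=\{f\le\min f+1/k\}$ and $r=\lim_kd(u,C_k)$. Then $r\le\rho$ and $r\le\liminf_kd(u,z_k)$, so we may assume that $r<\pi/2$. Choose $w_k\in C_k$ with $d(u,w_k)\to r$. For large $j\le k$, we have $d(w_j,w_k)<\pi$, and the midpoint lies in $C_j$. By (1),
$$2\cos d(u,C_j)\cos\frac{d(w_j,w_k)}2\ge\langle w_j,u\rangle+\langle w_k,u\rangle.$$
Thus $\{w_k\}$ is a Cauchy sequence. Its limit is a minimiser at distance $r$ from $u$, and so $r=\rho$. Uniqueness follows by applying (1) to two nearest minimisers. □

Put $\Phi(c)=1/c-c$ for $c>0$, and
$$\varphi(t)=\tan t\sin t=\Phi(\cos t)\qquad(0\le t<\pi/2).$$
The function $\Phi$ is convex and decreasing. The function $\varphi$ is convex and increasing, $\varphi(0)=\varphi'(0)=0$, and $\varphi(t)\le2t^2$ on $[0,\pi/4]$.

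We now extend the resolvent of Kimura and Kohsaka [7] to our setting. On admissible spaces, (b) and (c) below are known; see [8, Lemma 3.1 and Corollary 3.2] and [16, Lemma 2.5]. We follow their method.

**Lemma 2.3.** *Let $f\in\Gamma(X)$ and $d(x,\operatorname{dom}f)<\pi/2$. Then $f+\varphi(d(\cdot,x))$ has a unique minimiser $y=R_fx$ on the open ball of radius $\pi/2$ about $x$. For $w\in\operatorname{dom}f$, put $D=d(x,y)$ and $L=d(y,w)$. Then:*

(a) *$f(y)-f(w)\le\varphi'(D)L$.*

(b) *If $0<L<\pi$, then*
$$f(y)-f(w)\le\frac L{\sin L}\Bigl(1+\frac1{\cos^2D}\Bigr)\bigl(\cos D\cos L-\langle x,w\rangle\bigr).$$

(c) *If $w\in\operatorname{Min}f$, then $\langle x,w\rangle\le\langle y,w\rangle\cos D$.*

*Proof.* Write $F=f+\varphi(d(\cdot,x))$. For $z,z'$ in the ball, let $m$ be their midpoint, $\delta=d(z,z')/2$ and $c=(\langle z,x\rangle+\langle z',x\rangle)/2\in\,]0,1]$. By (1), $m$ lies in the ball and
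$$\Phi(\langle m,x\rangle)\le\Phi(c/\cos\delta)\le\Phi(c)-(1-\cos\delta).$$
Hence $F(m)\le(F(z)+F(z'))/2-(1-\cos\delta)$, so every minimising sequence of $F$ is Cauchy. Such a sequence stays away from the boundary of the ball, because $f$ is bounded below and $\varphi(t)\to\infty$ as $t\nearrow\pi/2$. Existence and uniqueness follow from completeness and lower semicontinuity.

If $L=0$, then (a) and (c) are trivial. Let $L>0$, and let $t\mapsto w_t$ be a unit speed geodesic from $y$ to $w$ along which $f$ is convex. For small $t>0$, the inequality $F(y)\le F(w_t)$ gives
$$\frac tL\bigl(f(y)-f(w)\bigr)\le\varphi(d(w_t,x))-\varphi(D).\tag{3}$$
Since $d(w_t,x)\le D+t$, dividing by $t$ and letting $t\searrow0$ proves (a).

If $L<\pi$, Lemma 2.1 gives
$$\langle w_t,x\rangle\ge\psi(t):=\cos D\cos t+\frac{\sin t}{\sin L}\bigl(\langle x,w\rangle-\cos D\cos L\bigr).$$
For small $t$, the right side of (3) is therefore at most $\Phi(\psi(t))-\Phi(\psi(0))$. Differentiating at $t=0$ proves (b), and (c) follows in this case. If $L\ge\pi$, then $d(x,w)\ge\pi-D$, which is (c). □

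## 3 A Halpern type proximal point algorithm without admissibility

We use the following elementary fact about real sequences.

**Lemma 3.1.** *Let $s_n\ge0$, $\alpha_n>0$, $\sum\alpha_n=\infty$ and $\limsup_n(s_{n+1}-s_n)\le0$. Suppose that for each $\varepsilon>0$ there is $c>0$ such that $s_{n+1}\le s_n-c\alpha_n$ for all large $n$ with $s_n\ge\varepsilon$. Then $s_n\to0$.*

*Proof.* Fix $\varepsilon>0$. Choose $N$ beyond which both the stated implication and $s_{n+1}\le s_n+\varepsilon$ hold. Since $\sum\alpha_n=\infty$, some $m\ge N$ has $s_m<\varepsilon$. By induction, $s_n<2\varepsilon$ for all $n\ge m$. □

Let $f\in\Gamma(X)$ and $u,x_1\in X$. We consider the iteration
$$y_n=R_{\lambda_nf}x_n,\qquad x_{n+1}\text{ is an }\alpha_n\text{-step from }y_n\text{ towards }u,\tag{H}$$
with parameters satisfying
$$\lambda_*:=\inf_n\lambda_n>0,\qquad\alpha_n\in\,]0,1[,\qquad\alpha_n\to0,\qquad\sum_{n=1}^\infty\alpha_n=\infty.\tag{P}$$
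The parameters may depend on the iterates. The $n$th step is defined when $d(x_n,\operatorname{dom}f)<\pi/2$ and $d(u,y_n)<\pi$. If every step is defined, we call $\{x_n\}$ a *Halpern sequence*. We write $g_n,h_n$ for the weights of the $n$th step, and
$$D_n=d(x_n,y_n),\quad l_n=d(u,y_n),\quad\sigma_n=d(y_n,x_{n+1}),\quad e_n=f(y_n)-\min f.$$

The next lemma makes no assumption on the position of the anchor.

**Lemma 3.2.** *Assume* (P) *and $\Lambda:=\sup_n\lambda_n<\infty$, and put $K=8\pi^2\Lambda/\lambda_*$. If the $n$th step is defined and $\alpha_n\le1/8$, then $y_{n+1}$ is defined and*
$$\varphi(D_{n+1})\le\Lambda(e_n-e_{n+1})+K\alpha_n^2.\tag{4}$$
*Every Halpern sequence satisfies $e_n\to0$ and $D_n\to0$.*

*Proof.* We have $\sigma_n\le\pi/4$ and $y_n\in\operatorname{dom}f$, so $y_{n+1}$ is defined. Comparing it with $y_n$ in the definition of the resolvent gives
$$\frac{\varphi(D_{n+1})}\Lambda\le\frac{\varphi(D_{n+1})}{\lambda_{n+1}}\le e_n-e_{n+1}+\frac{\varphi(\sigma_n)}{\lambda_*}.$$
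Since $\varphi(\sigma_n)\le8\pi^2\alpha_n^2$, this proves (4). For a Halpern sequence, it follows that $\limsup_n(e_{n+1}-e_n)\le0$.

Fix $w\in\operatorname{Min}f$. Lemma 2.3(a) gives
$$\lambda_*e_n\le\varphi'(D_n)\bigl(\pi+d(u,w)\bigr).$$
Thus, given $\varepsilon>0$, there is $c>0$ such that $e_n\ge\varepsilon/2$ implies $\varphi(D_n)\ge c$. If $n$ is large and $e_n\ge\varepsilon$, then either $e_{n+1}<\varepsilon/2$ or, by (4), $e_{n+1}\le e_n-c/(2\Lambda)$. Lemma 3.1 yields $e_n\to0$, and then (4) yields $D_n\to0$. □

We come to the main result.

**Theorem 3.3.** *Let $X$ be a complete* CAT(1) *space and $f\in\Gamma(X)$. Let $u\in X$ satisfy $\rho=d(u,\operatorname{Min}f)<\pi/2$, and let $p$ be the minimiser nearest to $u$. Assume* (P). *For a Halpern sequence $\{x_n\}$, the following are equivalent:*

(i) *$\{x_n\}$ converges to $p$;*

(ii) *$d(x_m,p)\le\pi/2$ for some $m$.*

*If $\sup_n\lambda_n<\infty$, they are also equivalent to each of the following:*

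(iii) *$\liminf_{n\to\infty}d(x_n,p)<\pi-\rho$;*

(iv) *$\limsup_{n\to\infty}\langle x_n,u\rangle_-\langle x_n,p\rangle_-<\cos\rho$.*

*Moreover, whether or not $\{\lambda_n\}$ is bounded, every step of* (H) *is defined if $d(x_1,p)<\pi/2$.*

*Proof.* Put $a_n=\langle x_n,p\rangle$ and $b_n=\langle y_n,p\rangle$. Lemma 2.3(c) and (2) give
$$b_n\ge\frac{a_n}{\cos D_n},\tag{5}$$
$$a_{n+1}\ge g_nb_n+h_n\cos\rho=b_n\cos\sigma_n+h_n(\cos\rho-b_n\cos l_n).\tag{6}$$

If $a_n>0$, then $y_n$ is defined and $b_n>0$. Hence $l_n<\pi/2+\rho<\pi$, so $x_{n+1}$ is defined, and $a_{n+1}>0$ by (6). This proves the last assertion. Clearly (i) implies (ii), (iii) and (iv).

*(ii) implies (i).* Since $a_m\ge0$, we have $b_m\ge0$ and $a_{m+1}\ge\alpha_m\cos\rho>0$. As $g_n+h_n\ge1$, induction gives
$$b_n\ge a_n\ge a_*:=\min\{a_{m+1},\cos\rho\}>0\qquad(n>m).$$
In particular,
$$a_{n+1}\ge b_n-\sigma_n\ge a_n-2\pi\alpha_n\qquad(n>m).\tag{7}$$

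Fix $\varepsilon\in\,]0,1[$ and put $\eta=(\varepsilon/4)\cos\rho$. By Lemma 2.2, there is $\delta>0$ such that $f(z)\le\min f+\delta$ implies $\langle z,u\rangle\le\cos\rho+\eta$. Choose $\theta\in\,]0,\varepsilon/2]$ with $(\pi/2)\varphi'(\theta)\le\lambda_*\delta$. Let $n>m$ satisfy $a_n\le1-\varepsilon$.

If $D_n\ge\theta$, then (5) gives
$$a_{n+1}\ge b_n-\sigma_n\ge a_n+a_*\Bigl(\frac1{\cos\theta}-1\Bigr)-2\pi\alpha_n.$$

If $D_n<\theta$, then $e_n\le\delta$ by Lemma 2.3(a) with $w=p$, so $\cos l_n\le\cos\rho+\eta$. Also $0<b_n\le a_n+\theta\le1-\varepsilon/2$. Therefore
$$\cos\rho-b_n\cos l_n\ge(1-b_n)\cos\rho-\eta\ge\eta,$$
and (6) gives $a_{n+1}\ge a_n-2\pi^2\alpha_n^2+\eta\alpha_n$.

In both cases, $a_{n+1}\ge a_n+\eta\alpha_n/2$ once $n$ is large. By (7), Lemma 3.1 applies to $s_n=1-a_n$. Thus $x_n\to p$.

*Each of (iii) and (iv) implies (ii).* Let $\Lambda$ and $K$ be as in Lemma 3.2, and put
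$$V_n=b_n-\Lambda e_n\le b_n.$$
Let $\eta>0$, and suppose that an index $n$ satisfies
$$\alpha_n\le\min\Bigl\{\frac18,\frac\eta{2K}\Bigr\},\qquad b_n\le0,\qquad b_n\cos l_n\le\cos\rho-\eta.\tag{8}$$
Then $b_n\cos\sigma_n\ge b_n$, so (6) gives $a_{n+1}\ge b_n+\eta\alpha_n$. Since $a_{n+1}\ge-1$, (5) gives
$$b_{n+1}\ge a_{n+1}-\Bigl(\frac1{\cos D_{n+1}}-1\Bigr)\ge a_{n+1}-\varphi(D_{n+1}).$$
Combining these inequalities with (4), we obtain
$$V_{n+1}\ge V_n+\eta\alpha_n-K\alpha_n^2\ge V_n+\frac\eta2\alpha_n.\tag{9}$$

Suppose that (ii) fails. Then $b_n<0$ for all $n$, by (6). We show that, for some $\eta>0$, (8) holds for all large $n$. By (9) this forces $V_n\to\infty$, which is impossible.

Under (iv), the claim follows from $D_n\to0$ and
$$b_n\cos l_n\le\langle y_n,p\rangle_-\langle y_n,u\rangle_-.$$

Under (iii), choose $\eta>0$ with $\limsup_na_n>-\cos\rho+\eta$. Lemma 3.2 shows that $V_n-a_n\to0$. Hence there is $N$ such that $V_N\ge-\cos\rho+\eta$ and the first condition of (8) holds for all $n\ge N$. If $n\ge N$ and $V_n\ge-\cos\rho+\eta$, then
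$$b_n\cos l_n\le-b_n\le-V_n\le\cos\rho-\eta.$$
So (8) holds, and $V_{n+1}\ge V_n$ by (9). The claim follows by induction. □

**Corollary 3.4.** *Let $X$ be an admissible complete* CAT(1) *space and $f\in\Gamma(X)$, and assume* (P). *For all $u,x_1\in X$, the iteration* (H) *converges to the minimiser nearest to $u$, with either the canonical or the 1-convex combination.*

This is immediate from Theorem 3.3. It contains Theorem 1.1, whose coefficients satisfy $\alpha_n\le\sqrt{\varepsilon_n}$ and $2\alpha_n\ge\alpha_n^2+\alpha_nc_n\ge\varepsilon_n$.

The next two corollaries give conditions, independent of the iterates, for convergence from beyond distance $\pi/2$.

**Corollary 3.5.** *Let $X,f,u,\rho,p$ be as in Theorem 3.3. Let $x_1\in\operatorname{dom}f$ satisfy $d(x_1,p)<\pi-\rho$, and let $Q\ge1$. There is $\delta>0$ such that* (H) *is defined at every step and converges to $p$ whenever* (P) *holds and*
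$$\sup_n\alpha_n\le\delta,\qquad\sup_n\lambda_n\le\min\{\delta,Q\lambda_*\}.$$

*Proof.* Put $e_0=f(x_1)-\min f$, and choose $\eta>0$ with $a_1\ge-\cos\rho+2\eta$. Take $\delta>0$ with $\delta e_0\le\eta$ and $\delta\le\min\{1/8,\eta/(16\pi^2Q)\}$. The definition of $y_1$ gives $\varphi(D_1)\le\Lambda(e_0-e_1)$, so
$$V_1\ge a_1-\varphi(D_1)-\Lambda e_1\ge-\cos\rho+\eta.$$
Whenever $V_n\ge-\cos\rho+\eta$, we have $d(y_n,p)<\pi-\rho$ and hence $l_n<\pi$. Then $x_{n+1}$ and $y_{n+1}$ are defined. If also $b_n\le0$, then (8) and (9) hold. Since $\sum\alpha_n=\infty$, the iteration reaches an index with $b_n>0$. Then $a_{n+1}>0$, and Theorem 3.3 applies from $x_{n+1}$ onwards. □

**Corollary 3.6.** *In the setting of Theorem 3.3, suppose that $\operatorname{diam}X\le\Delta$ and $\cos\rho>\cos^2\Delta$ for some $\Delta\in[\pi/2,\pi[$. If $\Delta=\pi/2$ or $\sup_n\lambda_n<\infty$, then every Halpern sequence converges to $p$.*

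*Proof.* Use (ii) in the first case and (iv) in the second. □

## 4 Sharpness of the distance conditions

The examples in this section apply to both convex combinations. We first show that, for every $\rho\in\,]0,\pi/2[$, the constants in (ii), (iii), (iv) and the radius in Corollary 3.5 are optimal.

**Example 4.1.** Let $0<\rho<\pi/2$ and $\pi-\rho<r<\pi$. Define $l\in\,]\pi/2,\pi[$ by $\cos l\cos r=\cos\rho$. On $\mathbb S^2$, put
$$\gamma(t)=(\cos t,\sin t,0),\qquad\beta(s)=(\cos s,0,\sin s).$$
Let $f$ be the indicator function of $\gamma([0,r])$, and let $u=\beta(l)$. We have $\langle\beta(s),\gamma(t)\rangle=\cos s\cos t$. Hence the minimiser nearest to $u$ is $p=\gamma(r)$, at distance $\rho$, whereas $R_{\lambda f}\beta(s)=q:=\gamma(0)$ for all $s\in[0,\pi/2[$ and $\lambda>0$.

Take $x_1=\beta(s)$ with $s\in[0,\pi/2[$, and any parameters satisfying (P) with $\alpha_n<1/4$. Then $y_n=q$ and $x_{n+1}=\beta(\sigma_n)\to q\ne p$. Moreover,
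$$\cos d(x_1,p)=\cos s\cos r,\qquad d(x_n,p)\to r,\qquad\langle x_n,u\rangle_-\langle x_n,p\rangle_-\to\cos\rho.$$
Letting $s\nearrow\pi/2$ shows that the radius in (ii) cannot be enlarged. Taking $s=0$ and letting $r\searrow\pi-\rho$ does the same for (iii) and Corollary 3.5. The last limit shows that the inequality in (iv) must be strict.

The next two examples show that, for every $\rho\in[\pi/2,\pi[$, a Halpern sequence may have no limit at all.

**Example 4.2** ($\rho=\operatorname{diam}X=\pi/2$). By [5, Corollary 5.1] or [2, Corollary 7.1], there are a proper lower semicontinuous convex function $G$ on $\ell^2$ and a sequence with $z_n-z_{n+1}\in\partial G(z_{n+1})$ which converges weakly, but not strongly, to a minimiser of $G$. Replacing $G$ by $\tau^2G(\cdot/\tau)$ and $z_n$ by $\tau z_n$, we may assume that the sequence and its weak limit lie in the closed ball $Y$ of radius $1/2$ about $0$.

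Let $X$ be the spherical join of $Y$ and a point $u$. Thus $X$ is $[0,\pi/2]\times Y$ with $\{\pi/2\}\times Y$ collapsed to $u$, and
$$\cos d\bigl((s,z),(s',z')\bigr)=\sin s\sin s'+\cos s\cos s'\cos\|z-z'\|.$$
This space is complete, has diameter $\pi/2$, and is CAT(1) because a join of CAT(1) spaces is CAT(1) [3, II.3.15]. Put $f(0,z)=G(z)$, and $f=\infty$ elsewhere. Then $f\in\Gamma(X)$ and $\rho=\pi/2$.

Take any $\{\alpha_n\}$ as in (P). Since $l_n=\pi/2$, the number $\sigma_n\in\,]0,\pi/2[$ is determined by $\alpha_n$. Put $s_1=0$, $s_{n+1}=\sigma_n$ and $t_n=\|z_n-z_{n+1}\|$. Then $t_n\in\,]0,1]$, since $\{z_n\}$ would be eventually constant if some $t_n$ vanished. The function $\psi_n(t)=\Phi(\cos s_n\cos t)$ is convex and increasing on $[0,1]$. Set
$$\lambda_n=\frac{\psi_n'(t_n)}{t_n}=\Bigl(\frac1{\cos s_n\cos^2t_n}+\cos s_n\Bigr)\frac{\sin t_n}{t_n}.$$
These numbers are bounded and bounded away from zero.

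The convex function $\psi_n(\|\cdot-z_n\|)$ has gradient $\lambda_n(z_{n+1}-z_n)$ at $z_{n+1}$. Hence $z_{n+1}$ minimises $\lambda_nG+\psi_n(\|\cdot-z_n\|)$ on $Y$, that is,
$$R_{\lambda_nf}(s_n,z_n)=(0,z_{n+1}).$$
So $x_n=(s_n,z_n)$ is a Halpern sequence, and it does not converge.

**Example 4.3** ($\pi/2<\rho<\pi$ and $X=\mathbb S^3$). There is a smooth function on the plane with a bounded gradient trajectory whose $\omega$-limit set is a circle; see [14, Chapter 1] and also [1]. Stereographic projection is conformal. After a cut-off, we therefore obtain a smooth function $H$ on $\mathbb S^2$ with a nonconvergent gradient trajectory.

Fix $u\in\mathbb S^3$, and use polar coordinates $(t,\omega)\in[0,\pi]\times\mathbb S^2$ centred at $-u$. Put
$$r(\omega)=\pi-\rho+\varepsilon(H(\omega)-\max H),\qquad C=\{(t,\omega)\mid t\le r(\omega)\}.$$
For small $\varepsilon>0$, the boundary of $C$ is $C^2$-close to a geodesic sphere of radius less than $\pi/2$, so $C$ is convex. Let $f$ be its indicator function. Then $d(u,\operatorname{Min}f)=\rho$, and every resolvent is the metric projection $P_C$.

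For small $s\ge0$, let $N_s(\omega)$ be the point at distance $s$ along the outer normal geodesic from $(r(\omega),\omega)$. Then $P_CN_s(\omega)=(r(\omega),\omega)$. Define smooth maps $B_s$ and $\sigma$ by
$$N_s(\omega)=\bigl(r(B_s\omega)+\sigma(s,\omega),\,B_s\omega\bigr).$$
The outer normal is the normalised gradient of $t-r(\omega)$ for the metric $dt^2+\sin^2t\,d\omega^2$. Hence $\partial_s\sigma(0,\omega)>0$, and $W=-\partial_sB_s|_{s=0}$ is a smooth positive multiple of $\nabla H$. In particular, $W$ has a nonconvergent trajectory $\gamma\colon[0,\infty[\,\to\mathbb S^2$.

By smoothness and compactness, there are $A\ge1$ and a small $s_0>0$ such that, for $0\le s\le s_0$, the map $B_s$ is $(1+As)$-Lipschitz and
$$s/A\le\sigma(s,\omega)\le As,\qquad d\bigl(B_s\gamma(\tau+s),\gamma(\tau)\bigr)\le As^2\quad(\tau\ge0).$$
By dividing each interval $[k,k+1]$ finely enough, choose $0=\tau_1<\tau_2<\cdots\to\infty$ with $s_n=\tau_{n+1}-\tau_n\le s_0$ and $\sum s_n^2e^{A\tau_n}<\infty$.

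For each $j$, put $\omega_j^j=\gamma(\tau_j)$, and $\omega_n^j=B_{s_n}\omega_{n+1}^j$ for $n<j$. Backward induction gives
$$d\bigl(\omega_n^j,\gamma(\tau_n)\bigr)\le A\sum_{k\ge n}s_k^2e^{A(\tau_k-\tau_n)}.$$
A diagonal limit as $j\to\infty$ yields $\{\omega_n\}$ with $\omega_n=B_{s_n}\omega_{n+1}$ and $d(\omega_n,\gamma(\tau_n))\to0$. Since $\gamma$ is Lipschitz and $s_n\to0$, the sequence $\{\omega_n\}$ does not converge.

Put $y_n=(r(\omega_n),\omega_n)$, $x_1=y_1$ and $x_{n+1}=N_{s_n}(\omega_{n+1})$. Then $P_Cx_n=y_n$, and $x_{n+1}$ lies on $[y_n,u]$ at distance $\sigma_n=\sigma(s_n,\omega_{n+1})$ from $y_n$. It is the canonical or the 1-convex combination of $u$ and $y_n$ with, respectively,
$$\alpha_n=\frac{\sigma_n}{l_n}\qquad\text{or}\qquad\alpha_n=\frac{\sin\sigma_n}{\sin\sigma_n+\sin(l_n-\sigma_n)}.$$
The numbers $l_n$ lie in a compact subset of $]0,\pi[$, so both choices are comparable to $s_n$. Thus (P) holds for any step sizes bounded away from zero, and $\{x_n\}$ does not converge.

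## 5 Restarting the anchor

The condition $\rho<\pi/2$ involves the unknown set of minimisers, but it can be monitored along the iteration. For $x_1=u\in\operatorname{dom}f$, define
$$m_1=1,\qquad m_{n+1}=\frac{g_nm_n}{\cos D_n}+h_n.$$

**Lemma 5.1.** *Let $f\in\Gamma(X)$, $x_1=u\in\operatorname{dom}f$ and $\rho=d(u,\operatorname{Min}f)$. Assume* (P) *and $\sup_n\lambda_n<\infty$. Then $\rho<\pi/2$ if and only if every step of* (H) *is defined and $\{m_n\}$ is bounded. In that case, $m_n\le1/\cos\rho$ for all $n$.*

*Proof.* If $\rho<\pi/2$, every step is defined by Theorem 3.3. By (5), (6) and induction, $1\ge a_n\ge m_n\cos\rho$.

Conversely, suppose that every step is defined, that $m_n\le k$ for all $n$, and that $\rho\ge\pi/2$. Lemmas 3.2 and 2.2 give $\limsup_n\cos l_n\le0$. Since $m_n>0$, for large $n$ we have
$$m_{n+1}\ge m_n\cos\sigma_n+h_n(1-m_n\cos l_n)\ge m_n-2\pi^2k\alpha_n^2+\frac{\alpha_n}2.$$
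Then $m_n\to\infty$, a contradiction. □

Consider the following property of $X$:

(W) Every sequence $\{z_k\}$ in $X$ has a term $z_j$ with $\liminf_kd(z_j,z_k)\le\pi/2$.

It holds if $X$ is compact or $\operatorname{diam}X\le\pi/2$. It also holds on every Hilbert sphere. Indeed, if a subsequence $\{z_{k_i}\}$ converges weakly to a vector $z$, then the inner products $\langle z_{k_i},z\rangle$ tend to $\|z\|^2$. Hence some $j$ satisfies $\lim_i\langle z_j,z_{k_i}\rangle=\langle z_j,z\rangle\ge0$, any $j$ being suitable if $z=0$.

Restarting a Halpern iteration is a familiar means of acceleration; see, for example, [13]. Here we use it to find a suitable anchor.

**Theorem 5.2.** *Let $X$ be a complete* CAT(1) *space with property* (W), *and let $f\in\Gamma(X)$. Fix parameters satisfying* (P) *and $\sup_n\lambda_n<\infty$. Take any $z_1\in\operatorname{dom}f$, and put $z_{k+1}=R_fz_k$. Beginning with $k=1$, run* (H) *with $u=x_1=z_k$, and restart with $k+1$ as soon as a step is undefined or $m_n>k$. Then only finitely many restarts occur, and the last run converges to a minimiser of $f$.*

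*Proof.* Since $f(z_{k+1})+\varphi(d(z_k,z_{k+1}))\le f(z_k)$, we have $d(z_k,z_{k+1})\to0$. By (W), choose $j$ and a subsequence with $\lim_id(z_j,z_{k_i})\le\pi/2$. This subsequence is bounded, so Lemma 2.3(a) gives $f(z_{k_i})\to\min f$.

We claim that $d(z_{j+1},\operatorname{Min}f)<\pi/2$. We may assume that $z_{j+1}$ is not a minimiser. Put $D=d(z_j,z_{j+1})$ and $L_i=d(z_{j+1},z_{k_i})$. For large $i$, the difference $f(z_{j+1})-f(z_{k_i})$ is bounded below by a positive number, and so $L_i>0$. Also $\limsup_iL_i\le D+\pi/2<\pi$. By Lemma 2.3(b), there is $c>0$ such that
$$\cos D\cos L_i\ge\langle z_j,z_{k_i}\rangle+c$$
for large $i$. Hence $\limsup_iL_i<\pi/2$, and Lemma 2.2 proves the claim.

Choose $w\in\operatorname{Min}f$ with $\mu=\langle z_{j+1},w\rangle>0$. By Lemma 2.3(c), $\langle z_k,w\rangle\ge\mu$ for all $k>j$. Lemma 5.1 shows that a run with $k>\max\{j,1/\mu\}$ is never abandoned. Thus there is a last run. In that run every step is defined and $\{m_n\}$ is bounded, so its anchor satisfies $\rho<\pi/2$ by Lemma 5.1. Since $x_1=u$, Theorem 3.3 gives convergence. □

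We have not determined whether the upper bound on the step sizes is necessary for conditions (iii) and (iv) of Theorem 3.3, or how far (W) can be weakened in Theorem 5.2.
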